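# The Width Threshold for Rapid Mixing of the Swendsen-Wang Process on Grids with Many Colours or Many Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Swendsen-Wang process for the $Q$-state Potts model on the $d$-dimensional $a\times\cdots\times a\times n$ grid with free boundary, where $a\le n$. We assume that $d=2$ and $Q\ge5$, or that $Q$ is large in terms of $d$, or that $Q\ge3$ and $d$ is large in terms of $Q$. We show that the mixing time at the worst temperature is then $\exp(\Theta(a^{d-1}))$, up to factors polynomial in $n$. In these cases the narrow grid theorem of Cooper, Dyer, Frieze and Rue therefore extends, uniformly in the temperature, to cross-sections of size $O(\log n)$ and no further. The lower bound holds at a distance of order $1/a$ from the phase transition.

## 1 Introduction

We ask how wide a grid can be before the Swendsen-Wang process [28] for the ferromagnetic $Q$-state Potts model ceases to mix rapidly. Fix $d\ge2$, and let $G_{a,n}$ be the nearest neighbour graph on $[a]^{d-1}\times[n]$, where $2\le a\le n$. No colours are fixed, no sides are identified, and all edges have the same inverse temperature $\beta$.

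Cooper, Dyer, Frieze and Rue [8] prove that the Swendsen-Wang process and the related process of Wolff [31] mix rapidly on $G_{a,n}$ when $a$ is bounded. The later bounds of Ge and Štefankovič [15] and Ullrich [29] allow $a^{d-1}=O(\log n)$. For $Q=2$ no restriction on $a$ is needed, by Guo and Jerrum [22].

Our first result gives three cases in which the logarithmic restriction is necessary.

**Theorem 1** *There are thresholds $Q_0(d)$ and $d_0(Q)$ with the following property. Suppose that*

*(a) $d=2$ and $Q\ge5$, or*

*(b) $d\ge3$ and $Q\ge Q_0(d)$, or*

*(c) $Q\ge3$ and $d\ge d_0(Q)$.*

*Let $\tau$ be the mixing time of the Swendsen-Wang process or of the Wolff process. There are $c,C>0$, depending only on $d$ and $Q$, such that for all $2\le a\le n$,*

$$n^{-C}\exp(ca^{d-1})\ \le\ \sup_{\beta>0}\tau(G_{a,n},\beta)\ \le\ n^{C}\exp(Ca^{d-1}).$$

*In particular, $\tau$ is bounded by a polynomial in $n$, uniformly in $\beta$, if and only if $a=O((\log n)^{1/(d-1)})$.*

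The upper bound follows easily from [15, 29]. The new part is the lower bound.

Gore and Jerrum [20] proved slow mixing on the complete graph for $Q\ge3$. On the torus, slow mixing at the transition point was proved for large $Q$ by Borgs et al. [5] and Borgs, Chayes and Tetali [6] (see also [19]), and for $d=2$, $Q\ge5$ by Gheissari and Lubetzky [17]. For large $Q$ it also holds on squares with certain mixed boundary conditions [18].

For a free boundary the known results point the other way. On the $n\times n$ grid the mixing time is polynomial at each fixed non-critical temperature [30], and for large $Q$ it is $\exp(n^{o(1)})$ at the critical one [17]. We know of no earlier superpolynomial lower bound on $G_{a,n}$, even for $a=n$. Nor do we know of one for the Swendsen-Wang process with $Q=3$ or $4$ on nearest neighbour tori of fixed dimension.

These upper bounds show that the slow temperature must, in general, depend on $a$. Our second result locates it. It uses the notion of a *separated transition point*, defined in Section 2.1. This is a point at which the coexisting phases form two classes, separated by a gap in both energy and magnetisation.

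**Theorem 2** *Suppose that $d=2$, $Q\ge5$ and $\beta_0=\log(1+\sqrt Q)$, or that $d\ge3$ and $\beta_0$ is a separated transition point. There are $c,C,\lambda,h_0>0$, depending only on $d,Q,\beta_0$, such that if*

$$e^\beta-1=e^h(e^{\beta_0}-1) \tag{1}$$

*and $\lambda/a\le h\le h_0$, then for all $n\ge a$ both processes satisfy*

$$\tau(G_{a,n},\beta)\ge n^{-C}\exp(c/h^{d-1}).$$

We show in Section 6 that separated transition points exist in cases (b) and (c). The expected phase diagram has one for all $d,Q\ge3$, but we do not prove this. For $d=Q=3$, for example, our result is conditional. We obtain no lower bound when $d=2$ and $Q\le4$.

The reason for Theorem 2 is as follows. A free boundary favours the disordered phase by an amount of order $1/a$ per vertex, so the ordered phase dominates once $h\ge\lambda/a$. To leave the disordered phase, however, the process must create an ordered droplet of side about $1/h$. Shifts of order $1/a$ caused by a boundary were studied by Borgs and Kotecký [7]. The droplet mechanism, and the comparison with a restricted chain that we use to exploit it, are familiar from Schonmann's work [27] on the Ising model in a small field. Our main task is to bound the cost of a droplet when no contour expansion is available.

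## 2 Models

We identify the $Q$ colours with the unit coordinate vectors of $\mathbb R^Q$, and write $|\cdot|$ for Euclidean length. Let $\sigma$ be a colouring of a finite graph $H=(V,E)$. A *bond* is an edge whose ends have the same colour, and $b(\sigma)$ is the number of bonds. The Potts measure is

$$\pi(\sigma)=e^{\beta b(\sigma)}/Z_H .$$

Retaining each bond independently with probability $p=1-e^{-\beta}$ gives a set $A\subseteq E$. The law of $(\sigma,A)$ is the Edwards-Sokal measure [11]. The law of $A$ is the random cluster measure

$$\phi_H(A)=(e^\beta-1)^{|A|}Q^{c(A)}/Z_H,$$

where $c(A)$ counts the components of $(V,A)$. Given $A$, the components have independent uniform colours.

Both processes begin a step by generating $A$ from $\sigma$. The **Swendsen-Wang process** then gives every component a new uniform colour. The **Wolff process** does this only for the component of a uniformly chosen vertex.

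We write $\mu(X)$ for the mean of $X$ under $\mu$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d,Q,\beta_0$ and may change from line to line.

### 2.1 Pure phases

For a translation invariant measure $\mu$ on colourings of $\mathbb Z^d$, let $s(\mu)$ be its entropy per vertex, $u(\mu)$ the expected fraction of edges that are bonds, and $m(\mu)=\mu(\sigma_0)\in\mathbb R^Q$. Let $F(\beta)$ be the limit of $|E|^{-1}\log Z_H$ along cubes. A *pure phase* is a translation invariant Gibbs measure that is ergodic. We use three standard facts [16, Chapters 14–16].

**(G1)** $s(\mu)+d\beta u(\mu)\le dF(\beta)$, with equality exactly when $\mu$ is a Gibbs measure at $\beta$.

**(G2)** The subgradients of the convex function $F$ at $\beta$ are the values $u(\mu)$ of the translation invariant Gibbs measures at $\beta$.

**(G3)** The ergodic components of such a measure are pure phases.

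We call $\beta_0$ a **separated transition point** if there are $m_-<m_+$ and $u_-<u_+$ such that every pure phase at $\beta_0$ satisfies

$$|m(\mu)|\le m_-,\ \ u(\mu)\le u_-\qquad\text{or}\qquad |m(\mu)|\ge m_+,\ \ u(\mu)\ge u_+,$$

and both alternatives occur.

### 2.2 Edge density

Assume the hypothesis of Theorem 2. Write $\phi_{H,h}$ for the random cluster measure with $\beta$ given by (1), and let $\rho_H(A)=|A\cap E(H)|/|E(H)|$.

If $d\ge3$, put $p_0=1-e^{-\beta_0}$ and $\rho_\pm=p_0u_\pm$. If $d=2$, let $\rho_-$ and $\rho_+$ be the edge probabilities of the free and wired random cluster measures on $\mathbb Z^2$ at $\beta_0$. These measures differ [10], so $\rho_-<\rho_+$ [21, Section 4.5].

Let $\rho_*=(\rho_-+\rho_+)/2$. Fix $\delta>0$ with $10\delta\le\rho_+-\rho_-$ and, if $d\ge3$, also $10\delta\le m_+-m_-$.

**Lemma 3** *Let $\lambda$ be sufficiently large and $\lambda/a\le h\le1$. If $H$ is $G_{a,n}$ or a torus of side at least $a$, then*

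$$\phi_{H,h}(\rho_H)\ge\rho_+-\delta,\qquad \phi_{H,-h}(\rho_H)\le\rho_-+\delta .$$

**Proof** The function $f_H(h)=|E(H)|^{-1}\log Z_H$ is convex, with derivative $\phi_{H,h}(\rho_H)$. Let $f$ be its limit along cubes. Then $f'(0+)\ge\rho_+$ and $f'(0-)\le\rho_-$. For $d\ge3$ this follows from (G2), since $d\beta/dh=p_0$ at $h=0$. For $d=2$ see [21, Section 4.5].

Adding an edge multiplies the partition function by a factor in $[1,e^\beta]$. Deleting a fraction $O(1/a)$ of the edges cuts a suitable large cube into copies of $G_{a,n}$. Deleting such a fraction also turns the torus into a cube. Hence $|f_H-f|\le C/a$ on $[-1,1]$, and

$$f_H'(h)\ge\frac{f_H(h)-f_H(0)}h\ge\rho_+-\frac{2C}\lambda .$$

The second inequality is obtained in the same way. $\square$

## 3 Mixing Time

As in [8], the mixing time $\tau$ is the number of steps needed to come within variation distance $e^{-1}$ of $\pi$ from the worst initial state. Both processes are reversible, and the proof of Lemma 4 shows that their eigenvalues are nonnegative. If $\gamma$ is the spectral gap, then [25, Section 12.2] and $\tau\ge1$ give

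$$\frac1{5\gamma}\le\tau\le\Big\lceil\frac1\gamma\log\frac e{\min_\sigma\pi(\sigma)}\Big\rceil. \tag{2}$$

### 3.1 Comparison of chains

Let $\gamma_{SW}$ and $\gamma_W$ be the gaps of the two processes.

**Lemma 4** $\gamma_{SW}/|V|\le\gamma_W\le\gamma_{SW}$.

**Proof** Condition on $A$. For a component $\Gamma$, let $\Pi_\Gamma$ average a function over the colour of $\Gamma$. These are commuting orthogonal projections. The two recolouring steps are $\prod_\Gamma\Pi_\Gamma$ and $\sum_\Gamma|\Gamma|\Pi_\Gamma/|V|$, and both are positive semidefinite. Simultaneous diagonalisation gives

$$\frac1{|V|}\Big(I-\prod_\Gamma\Pi_\Gamma\Big)\preceq I-\sum_\Gamma\frac{|\Gamma|}{|V|}\Pi_\Gamma\preceq I-\prod_\Gamma\Pi_\Gamma .$$

Averaging over $A$ compares the Dirichlet forms. $\square$

We also use the continuous time *heat bath chain* for $\phi_H$. Each edge is updated at rate 1. It is included with probability $p$ if the other edges of $A$ connect its ends, and with probability $p/(p+Q(1-p))$ otherwise. Let $\gamma_{HB}$ be the gap of this chain. A theorem of Ullrich [29, 30], stated in discrete time in [18, Theorem 2.3], gives

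$$\gamma_{SW}\le16\,\gamma_{HB}\log|E|. \tag{3}$$

### 3.2 The upper bound

Suppose the edges can be ordered so that, for each initial segment, at most $\ell$ vertices meet both the segment and its complement. Then $\gamma_{SW}^{-1}\le4|E|^2Q^{\ell+1}$ for all $\beta$ [29, Corollary 8]. Ordering the edges of $G_{a,n}$ layer by layer gives $\ell\le2a^{d-1}$. As $\pi(\sigma)\ge e^{-\beta|E|}Q^{-|V|}$, Lemma 4 and (2) prove the upper bound of Theorem 1 when $e^\beta\le20Q|V||E|$.

Suppose that $\beta$ is larger. In a step of either process, a non-bond becomes a bond with probability at least $1/(Q|V|)$. A bond becomes a non-bond with probability at most $e^{-\beta}$. After $\lceil Q|V|\log(20|E|)\rceil$ steps the colouring is therefore constant with probability at least $9/10$. One step later its law is within $3/20$ of the uniform law on constant colourings. This holds for every initial law, including $\pi$. Since $3/10<e^{-1}$, the upper bound follows.

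### 3.3 Traps

Let $S$ be a family of edge sets that is closed under taking subsets. Write $\partial S$ for the members of $S$ that can be taken out of $S$ by adding one edge. Theorem 2 follows from the next lemma, which is proved in Section 4 for $d=2$ and in Section 5 for $d\ge3$.

**Lemma 5** *Assume the hypothesis of Theorem 2, with $\lambda$ sufficiently large and $h_0$ sufficiently small. There is a graph $T$ containing $G=G_{a,n}$, with at most $n^C$ edges, and a nonempty family $S$ of edge sets of $T$, closed under taking subsets, such that $\nu=\phi_{T,h}(\,\cdot\mid S)$ satisfies*

*(i) $\nu(\rho_G)\le\rho_*$,*

*(ii) $\nu(\partial S)\le n^C\exp(-c/h^{d-1})$.*

**Proof of Theorem 2** Let $X_t$ be the heat bath chain on $G$, with $X_0=\emptyset$. Let $Y_t$ be the heat bath chain on $T$, started from $\nu$, with moves out of $S$ rejected. By reversibility $Y_t$ has law $\nu$ for all $t$.

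Use the same clocks and uniform random variables for both chains on the edges of $G$. The probability of including an edge increases with the current edge set, so $X_t\subseteq Y_t$ until the first rejection. The expected number of rejections by time $t$ is at most $t|E(T)|\nu(\partial S)$. By (ii) this is at most $\delta$ for some $t\ge n^{-C}\exp(c/h^{d-1})$. For this $t$, (i) gives

$$\mathbf E\rho_G(X_t)\le\rho_*+\delta .$$

On the other hand, $\phi_{G,h}(\rho_G)\ge\rho_*+4\delta$ by Lemma 3. Since $\phi_{G,h}(\emptyset)\ge e^{-\beta|E(G)|}$, we have

$$3\delta\le|\mathbf E\rho_G(X_t)-\phi_{G,h}(\rho_G)|\le\frac{e^{-\gamma_{HB}t}}{\sqrt{\phi_{G,h}(\emptyset)}}\le e^{-\gamma_{HB}t+\beta|E(G)|/2}.$$

Thus $\gamma_{HB}\le C|E(G)|/t$. Now apply (3), Lemma 4 and (2). $\square$

Given the results of Section 6, the lower bound in Theorem 1 follows on taking $h=\lambda/a$. The values $a<\lambda/h_0$ are covered by increasing $C$.

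## 4 Planar Grids

Let $d=2$ and $Q\ge5$, and measure distances in the maximum norm. Let $R_x$ be the greatest distance from $x$ to a vertex in its component.

Duminil-Copin, Gagnebin, Harel, Manolescu and Tassion [10] prove that $R_x$ has an exponential tail under the free measure on $\mathbb Z^2$ at $\beta_0$. This measure stochastically dominates $\phi_{D,0}$ for every finite subgraph $D$ [21]. Hence there are $C_0,\kappa>0$ such that, for all $D,x,j,e$,

$$\phi_{D,0}(R_x\ge j)\le C_0e^{-\kappa j},\qquad \phi_{D,0}(e\in A)\le\rho_-. \tag{4}$$

Put $r=\lfloor\eta/h\rfloor$, where $\eta\le\kappa/72$ is a small constant chosen below. By the choice of $h_0$ and $\lambda$ we may assume that $r$ is large and $r\le a$. Take $T=G$, and let $S$ be the event that every component has diameter at most $r$.

Suppose we reveal all components that meet a given set of vertices, and let $D$ be the graph induced by the remaining vertices. Under $\phi_{G,h}$ the conditional law on $D$ is $\phi_{D,h}$. Under $\nu$ it is $\phi_{D,h}(\,\cdot\mid S)$.

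**Lemma 6** *Let $B\subseteq V(G)$ lie in a square with $r^2$ vertices. Let $X\ge0$ be determined by the components that meet $B$. Then*

$$\nu(X)\le2e^{18\eta r}\max_D\phi_{D,0}(X1_S),$$

*where $D$ ranges over the induced subgraphs of $G$ that contain $B$.*

**Proof** Reveal the components of all vertices at distance more than $r$ from $B$. On $S$ none of them meets $B$. So the remaining graph $D$ contains $B$, and has at most $9r^2$ vertices and $18r^2$ edges. Changing $h$ to $0$ changes the conditional probabilities on $D$ by a factor of at most $e^{18hr^2}\le e^{18\eta r}$. Finally, $\phi_{D,0}(S)\ge1-9r^2C_0e^{-\kappa r}\ge1/2$. $\square$

**Proof of Lemma 5 for $d=2$** On $\partial S$ some vertex has $R_x\ge r/2$. Lemma 6 with $B=\{x\}$, and (4), give

$$\nu(\partial S)\le2C_0\,an\,e^{18\eta r-\kappa r/2}\le2C_0n^2e^{-\kappa r/4}.$$

This proves (ii).

For (i), fix a large integer $K$. For $B$ as in Lemma 6, let $N_B$ count the $x\in B$ with $R_x\ge K$. Under $\phi_{D,0}$, reveal the components of the vertices $x_1,x_2,\dots$ of $B$ in turn. Put $X_i=9R_{x_i}^2$ if $x_i$ lies in a new component and $K/2\le R_{x_i}\le r$, and put $X_i=0$ otherwise. A component that contributes to $N_B$ has diameter at least $K$. So on $S$ we have $N_B\le\sum_iX_i$.

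Let $\theta=\kappa/(18r)$. The bound (4) applies to the unexplored graph at every stage. Using $e^y-1\le ye^y$, we see that the conditional mean of $e^{\theta X_i}$, given the earlier stages, is at most

$$1+\sum_{K/2\le j\le r}C_0e^{-\kappa j}\,9\theta j^2e^{9\theta j^2}\le1+\theta\epsilon_K,\qquad\text{where }\ \epsilon_K=9C_0\sum_{j\ge K/2}j^2e^{-\kappa j/2}.$$

Lemma 6 gives $\nu(e^{\theta N_B})\le2\exp(18\eta r+\theta\epsilon_Kr^2)$. By Jensen's inequality,

$$\nu(N_B)\le\big(\epsilon_K+C\eta+C/r\big)r^2. \tag{5}$$

Next let $e$ be an edge with an end $x$. Reveal the components of all vertices at distance at least $K$ from $x$. If $e\in A$ and $R_x<K$, then $e$ lies in the remaining graph. This graph has at most $8K^2$ edges, and $S$ places no restriction on it once $r\ge2K$. So (4) gives

$$\nu(e\in A,\ R_x<K)\le e^{8K^2h}\rho_-. \tag{6}$$

The grid has at least $an$ edges and is covered by at most $4an/r^2$ sets $B$. Combining (5) and (6),

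$$\nu(\rho_G)\le e^{8K^2h}\rho_-+C(\epsilon_K+\eta+1/r),$$

where $C$ does not depend on $K$ or $\eta$. Choose $K$ large, then $\eta$ small, and then $h_0$ small. The right side is then at most $\rho_*$. $\square$

## 5 Grids in Three or More Dimensions

Let $d\ge3$ and let $\beta_0$ be a separated transition point. We build the trap on a torus $T=(\mathbb Z/L\mathbb Z)^d$ that contains the grid, because reflection positivity is available there.

In Section 5.2 we show that a block of large constant side is very likely to resemble one of the two classes of phases. In Section 5.3 we show that a larger block of intermediate density must contain many exceptions. Section 5.4 completes the proof of Lemma 5.

Chessboard estimates were applied to the Potts transition by Kotecký and Shlosman [23]. Biskup and Kotecký [3] deduce a gap between phases from such estimates. Lemma 8 below goes in the opposite direction.

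### 5.1 Reflection positivity

Let $\mathbf P_h$ be the Edwards-Sokal measure on $T$. If $4k$ divides $L$, the *$k$-blocks* are the $(L/k)^d$ cubes $kx+\{0,\dots,k\}^d$. Adjacent blocks share a face. A *block event* $\mathcal E$ depends on the colours and edges within a block and is invariant under the symmetries of the cube. Let $\mathcal E^{\rm all}$ be the event that it occurs in every block, and put

$$z_h(\mathcal E)=\mathbf P_h(\mathcal E^{\rm all})^{(k/L)^d}.$$

Cut $T$ along two opposite hyperplanes made of block faces. Given the colours and edges in these hyperplanes, the two halves are independent and their laws are mirror images. So $\mathbf P_h$ is reflection positive, and the *chessboard estimate* [13, 1] applies. It states that, for distinct blocks $B_i$,

$$\mathbf P_h(\mathcal E_i\text{ occurs in }B_i\text{ for each }i)\le\prod_iz_h(\mathcal E_i). \tag{7}$$

Expanding a union in every block shows that $z_h$ is subadditive.

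Conditioning on an event $\mathcal E^{\rm all}$ preserves the independence and the symmetry of the two halves. So (7) also holds for the conditioned measure, with the same blocks and with $z$ computed in that measure.

For $f:T\to\mathbb R$ let $\mathcal D(f)=\sum_{xy\in E(T)}(f(x)-f(y))^2$. Let $\mathcal D(f,g)$ be the associated bilinear form, and let $\mathcal D_B$ be the sum over the edges inside $B$. For vector valued functions we sum over coordinates. Then $\pi(\sigma)\propto\exp(-\frac\beta2\mathcal D(\sigma))$. *Gaussian domination* [14, 1] states that, for even $L$, any $\beta>0$ and any $g:T\to\mathbb R^Q$,

$$\pi\big(e^{\beta\mathcal D(\sigma,g)}\big)\le e^{\beta\mathcal D(g)/2}. \tag{8}$$

We use it in the following form. Here KL is relative entropy, and linear functionals act on $\sigma$ coordinatewise.

**Lemma 7** *Let $L$ be even. Let $\xi_1,\dots,\xi_J$ be linear functionals with $\sum_j\xi_j(f)^2\le R\,\mathcal D(f)$ for all $f:T\to\mathbb R$. For any $\beta>0$ and any distribution $\mu$ on colourings of $T$,*

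$$\mu\Big(\sum_j|\xi_j(\sigma)|^2\Big)\le\frac{4R}\beta\big(QJ+\mathrm{KL}(\mu\,\|\,\pi)\big).$$

**Proof** Let $t_1,\dots,t_J\in\mathbb R^Q$. By Cauchy-Schwarz and duality, $\sum_jt_j\cdot\xi_j(\sigma)=\beta\mathcal D(\sigma,g)$ for some $g$ with $\beta^2\mathcal D(g)\le R\sum_j|t_j|^2$. So (8) gives

$$\pi\Big(\exp\sum_jt_j\cdot\xi_j(\sigma)\Big)\le\exp\Big(\frac R{2\beta}\sum_j|t_j|^2\Big).$$

Average this inequality, taking the coordinates of the $t_j$ to be independent centred Gaussians of variance $\beta/(2R)$. We obtain $\pi(e^X)\le2^{QJ/2}$ for $X=\frac\beta{4R}\sum_j|\xi_j(\sigma)|^2$. Now use $\mu(X)\le\log\pi(e^X)+\mathrm{KL}(\mu\|\pi)$. $\square$

### 5.2 Bad blocks

For a vertex set $U$, let $m_U(f)$ be the average of $f$ over $U$, and write $m_U=m_U(\sigma)$. Let $B$ be a $k$-block, $W$ a face of $B$, and $B'\subseteq B$ a cube with $\ell^d$ vertices. Then

$$(m_W(f)-m_B(f))^2\le k^{2-d}\,\mathcal D_B(f), \tag{9}$$

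$$(m_{B'}(f)-m_B(f))^2\le C\ell^{2-d}\,\mathcal D_B(f). \tag{10}$$

Inequality (9) is Cauchy-Schwarz along the lines perpendicular to $W$. For (10), join $B'$ to $B$ by nested cubes whose sides double, with a possibly smaller last step. By the Poincaré inequality for a cube, the step from side $2^i\ell$ changes the average by at most $C(2^i\ell)^{1-d/2}\mathcal D_B(f)^{1/2}$. These terms decrease geometrically because $d\ge3$.

Give each edge of $B$ a weight equal to the reciprocal of the number of $k$-blocks containing it. The total weight is $dk^d$. Let $\rho_B$ be the fraction of this weight carried by $A$. The average of $\rho_B$ over all blocks is exactly $\rho_T$. We call $B$

- *low* if $\rho_B\le\rho_-+\delta$ and $|m_W|\le m_-+2\delta$ for every face $W$,
- *high* if $\rho_B\ge\rho_+-\delta$ and $|m_W|\ge m_+-2\delta$ for every face $W$,
- *bad* otherwise.

A low block cannot share a face with a high block.

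**Lemma 8** *For each $\epsilon>0$ there is a $k$ such that $z_0(\mathrm{bad})\le\epsilon$ for all $L$ divisible by $4k$.*

**Proof** A bad block satisfies one of the following block events.

- $\mathcal E_1$: $|m_W-m_B|\ge\delta$ for some face $W$.
- $\mathcal E_2$: $m_-+\delta\le|m_B|\le m_+-\delta$.
- $\mathcal E_3$: $|m_B|\le m_-+\delta$ and $\rho_B\ge\rho_-+\delta$.
- $\mathcal E_4$: $|m_B|\ge m_+-\delta$ and $\rho_B\le\rho_+-\delta$.

Suppose the lemma fails. By subadditivity, for some $i$ we have $z_0(\mathcal E_i)\ge\epsilon/4$ along a sequence of pairs $(k,L)$ with $k\to\infty$. Let $J=(L/k)^d$, and let $\mu_k$ be the law of $\sigma$ under $\mathbf P_0(\,\cdot\mid\mathcal E_i^{\rm all})$. Then

$$\mathrm{KL}(\mu_k\|\pi)\le-\log\mathbf P_0(\mathcal E_i^{\rm all})\le J\log(4/\epsilon)=o(L^d). \tag{11}$$

Constants in the rest of this proof may depend on $\epsilon$.

**Case 1: $i=1$.** Apply Lemma 7 to the $2dJ$ functionals $m_W-m_B$. Each edge lies in at most $2^d$ blocks, so by (9) we may take $R=Ck^{2-d}$. This gives $\delta^2J\le Ck^{2-d}J$, which is false for large $k$.

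**Case 2: $i\in\{2,3,4\}$.** Average $\mu_k$ over all translations of $T$, and let $\mu$ be a subsequential local limit on $\mathbb Z^d$. We establish three properties of $\mu$.

First, $\mu$ is a Gibbs measure at $\beta_0$. Writing Ent for Shannon entropy, we have

$$\mathrm{KL}(\mu_k\|\pi)=\log Z_T-\mathrm{Ent}(\mu_k)-\beta_0\mu_k(b).$$

Subadditivity and concavity of entropy give $\limsup L^{-d}\mathrm{Ent}(\mu_k)\le s(\mu)$. By (11), $s(\mu)+d\beta_0u(\mu)\ge dF(\beta_0)$, and (G1) applies.

Second, the conditional mean of $\rho_T$ tends to $p_0u(\mu)$. Indeed, under $\mathbf P_0$ and given $\sigma$, the variable $|A|$ is binomial with parameters $b(\sigma)$ and $p_0$. A deviation of order $L^d$ from its mean has probability $e^{-\Omega(L^d)}$. By (11) it remains negligible after conditioning. Hence

$$p_0u(\mu)\ge\rho_-+\delta\ \text{ if }i=3,\qquad p_0u(\mu)\le\rho_+-\delta\ \text{ if }i=4. \tag{12}$$

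Third, let $I$ be the closed interval to which $\mathcal E_i$ confines $|m_B|$. We claim that almost every ergodic component $\mu'$ of $\mu$ has $|m(\mu')|\in I$. Fix $\ell$, and take one cube $B'$ with $\ell^d$ vertices in the same relative position in each block. By Lemma 7, (10) and (11),

$$\frac1J\sum_B\mu_k\big(|m_{B'}-m_B|^2\big)\le C\ell^{2-d},$$

uniformly in that position. A uniformly placed cube of this size lies within a block with probability $1-O(\ell/k)$. Letting $k\to\infty$ gives

$$\mu\big(\mathrm{dist}(|m_{[\ell]^d}|,I)^2\big)\le C\ell^{2-d}.$$

The claim follows from the ergodic theorem as $\ell\to\infty$.

By (G3) the components are pure phases. If $i=2$, no pure phase has $|m|\in I$. If $i=3$, almost all components have $u\le u_-$, so $p_0u(\mu)\le\rho_-$. If $i=4$, almost all have $u\ge u_+$, so $p_0u(\mu)\ge\rho_+$. The last two conclusions contradict (12). $\square$

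### 5.3 Counting sets of bad blocks

The next lemma is a surface order estimate of the kind proved for percolation by Deuschel and Pisztora [9]. We need a form to which (7) can be applied.

**Lemma 9** *There are $c_1,C_1>0$, depending only on $d$ and $\delta$, and for each $M$ a family $\mathcal F$ of subsets of $[M]^d$, with the following properties.*

*(i) Each member has size at least $c_1M^{d-1}$, and at most $C_1^w$ members have size $w$.*

*(ii) Label the points of $[M]^d$ low, high or bad, with no low point adjacent to a high point. If at least $3\delta M^d$ points are not low and at least $3\delta M^d$ are not high, then some member of $\mathcal F$ consists of bad points.*

**Proof** Take a labelling as in (ii). Divide the bad points into *clusters* by joining points at distance 1 in the maximum norm. We first show that

$$\sum_{\text{clusters }\Gamma}|\Gamma|^{d/(d-1)}\ge\alpha M^d \tag{13}$$

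for some $\alpha=\alpha(d,\delta)>0$. This is clear if there are at least $\delta M^d$ bad points. So assume there are fewer, in which case at least $2\delta M^d$ points are high.

Every grid edge leaving the set of high points ends at a bad point. Let $E_\Gamma$ consist of those edges that end in $\Gamma$. A unit square meets at most one cluster, so it contains an even number of edges of $E_\Gamma$. The unit squares generate the cycle space of the grid. Therefore $E_\Gamma$ is the edge boundary of a set $D_\Gamma$, which we choose with $|D_\Gamma|\le M^d/2$. The edge isoperimetric inequality for the grid [4] gives

$$|D_\Gamma|\le C|E_\Gamma|^{d/(d-1)}\le C(2d|\Gamma|)^{d/(d-1)}.$$

Modulo 2, the indicator of the high points differs from $\sum_\Gamma1_{D_\Gamma}$ by a constant. So $\bigcup_\Gamma D_\Gamma$ contains all the high points or all the other points. This proves (13).

Let $N_j$ be the number of clusters of size $j$. Call $j$ *frequent* if $N_j\ge\alpha M^d/(4j^4)$. Since $d/(d-1)\le2$, the other sizes contribute at most $\sum_j\alpha M^d/(4j^2)\le\alpha M^d/2$ to (13). Let $U$ be the union of the clusters of frequent size. Then $|U|^{d/(d-1)}\ge\alpha M^d/2$, so $|U|\ge c_1M^{d-1}$.

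Let $\mathcal F$ consist of all sets $U$ that arise in this way. If $|U|=w$, the cluster sizes in $U$ form a partition of $w$, for which there are at most $2^w$ choices. For a frequent $j$, the number of ways to choose one root point for each cluster of size $j$ is at most

$$\binom{M^d}{N_j}\le(4ej^4/\alpha)^{N_j}\le C^{jN_j}.$$

There are at most $(e3^d)^j$ possible clusters of size $j$ containing a given root. Multiplying these bounds proves (i). $\square$

### 5.4 The trap

**Proof of Lemma 5 for $d\ge3$** Choose $k$ by Lemma 8 with $\epsilon=1/(eC_1)$. Put

$$\eta=\frac{c_1}{6dk^d},\qquad M=\lfloor\eta/h\rfloor,\qquad r=Mk.$$

By the choice of $h_0$ and $\lambda$ we may assume that $M$ is large and $r\le a$. Let $L$ be a multiple of $4r$ with $n<L\le5n$. Consider the following events for an $r$-block $B$:

$$\mathcal S=\{\rho_B\le\rho_*\},\qquad\mathcal B=\{|\rho_B-\rho_*|\le\delta\}.$$

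We take $S=\mathcal S^{\rm all}$.

On $S$ we have $\rho_T\le\rho_*$. The measure $\nu$ is invariant under permutations of the coordinates. Hence a uniformly random translate of $G$ in $T$ has mean density $\nu(\rho_T)\le\rho_*$. We identify $G$ with a translate for which (i) holds.

For (ii) we bound $z(\mathcal B)$ from above at parameter $0$, and $z(\mathcal S)$ from below at parameter $-h$.

The density of an $r$-block is the average of the densities of its $M^d$ constituent $k$-blocks. On $\mathcal B$ it lies in $[\rho_-+4\delta,\rho_+-4\delta]$. So a fraction at least $3\delta$ of these $k$-blocks are not low, and a fraction at least $3\delta$ are not high. On $\mathcal B^{\rm all}$, Lemma 9 therefore supplies a member of $\mathcal F$ consisting of bad blocks inside every $r$-block. Summing over these choices and applying (7) to the $k$-blocks gives

$$z_0(\mathcal B)\le\sum_{U\in\mathcal F}\epsilon^{|U|}\le2\exp(-c_1M^{d-1}). \tag{14}$$

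By Lemma 3, $\mathbf P_{-h}(\rho_B)\le\rho_*-4\delta$. Markov's inequality and (7) give

$$z_{-h}(\mathcal S)\ge\mathbf P_{-h}(\rho_B\le\rho_*)\ge\delta. \tag{15}$$

Changing the parameter from $h'$ to $h$ changes the probability of any edge set by a factor of at most $\exp(|h-h'|dL^d)$. It thus changes $z(\mathcal S)$ and $z(\mathcal B)$ by factors of at most $\exp(|h-h'|dr^d)$.

Now apply the chessboard estimate to the conditioned measure $\mathbf P_h(\,\cdot\mid\mathcal S^{\rm all})$. By (14) and (15), every $r$-block $B$ satisfies

$$\nu(\mathcal B\text{ occurs in }B)\le\frac{z_h(\mathcal B)}{z_h(\mathcal S)}\le\frac2\delta\exp\big(3dhr^d-c_1M^{d-1}\big)\le\frac2\delta\exp\big(-c_1M^{d-1}/2\big).$$

The last step uses $hM\le\eta$.

One edge changes $\rho_B$ by at most $1/(dr^d)\le\delta$. So on $\partial S$ the event $\mathcal B$ occurs in some $r$-block. There are at most $(5n)^d$ such blocks, and (ii) follows. $\square$

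## 6 Separated Transition Points

It remains to find a separated transition point in cases (b) and (c) of Theorem 1.

### 6.1 Many colours

Let $Q\ge Q_0(d)$. By [23, 24, 26], there is a $\beta_0$ with exactly $Q+1$ pure phases. One is invariant under permutations of the colours. The other $Q$ are permuted among themselves, have non-uniform $m$, and have strictly larger $u$. The uniform vector is the unique probability vector of least length, so $\beta_0$ is separated.

### 6.2 Many dimensions

Here we compare $\mathbb Z^d$ with the complete graph, following the method of Biskup and Chayes [2]. We need the comparison for every pure phase, and obtain it from Lemma 7.

Let $P$ be the transition operator of simple random walk on $\mathbb Z^d$. Let $I_d=\sum_{t\ge2}P^t(0,0)$ be its expected number of returns to the origin. It is classical that $I_d\to0$ as $d\to\infty$. Put $\omega=2d\beta$.

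**Lemma 10** *If $d\ge3$, every pure phase $\mu$ at $\beta$ satisfies*

$$\big|u(\mu)-|m(\mu)|^2\big|\le\sqrt{4QI_d/\omega}.$$

**Proof** Fix $t\ge2$ and a vertex $x$. Put $\xi_x(f)=(Pf-P^tf)(x)$ and $g=\sum_{j=1}^{t-1}P^j(x,\cdot)$. Then $\xi_x(f)=\mathcal D(g,f)/(2d)$, and

$$\mathcal D(g)=2d\,\xi_x(g)\le2d\,(Pg)(x)\le2dI_d .$$

Hence $\xi_x(f)^2\le\frac{I_d}{2d}\mathcal D_B(f)$, where $B$ is the cube of radius $t$ about $x$.

Let $L$ be an even multiple of $2t+1$, and partition $[L]^d$ into such cubes. Regard the restriction of $\mu$ to $[L]^d$ as a measure on colourings of the torus. As $\mu$ is a Gibbs measure, this restriction has relative entropy $O(L^{d-1})$ with respect to $\pi$. Apply Lemma 7 to the functionals $\xi_x$ at the centres of the cubes. Dividing by their number and letting $L\to\infty$ gives

$$\mu\big(|P\sigma(0)-P^t\sigma(0)|^2\big)\le4QI_d/\omega .$$

By the mean ergodic theorem, the Cesàro averages of $P^t\sigma(0)$ converge to $m(\mu)$ in $L^2(\mu)$. So the same bound holds for $\mu(|P\sigma(0)-m(\mu)|^2)$. Finally,

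$$u(\mu)-|m(\mu)|^2=\mu\big(\sigma_0\cdot(P\sigma(0)-m(\mu))\big),$$

and we apply Cauchy-Schwarz. $\square$

For a probability vector $m$ let

$$\Psi_\omega(m)=-\sum_im_i\log m_i+\frac\omega2|m|^2 .$$

This is the functional that governs the Potts model on the complete graph. For $Q\ge3$ put $\omega_c=\frac{2(Q-1)}{Q-2}\log(Q-1)$, which exceeds 2. Ellis and Wang [12] show that the uniform vector is the only maximiser of $\Psi_\omega$ for $\omega<\omega_c$, and is not a maximiser for $\omega>\omega_c$. They also show that every non-uniform maximiser has a coordinate at least $1-1/Q$. Thus the uniform vector has $|m|^2\le1/3$, while every other maximiser has $|m|^2\ge4/9$.

**Lemma 11** *If $Q\ge3$ and $d$ is sufficiently large in terms of $Q$, there is a separated transition point.*

**Proof** Let $|\omega-\omega_c|\le1$, and let $\mu$ be a pure phase at $\beta=\omega/(2d)$. Applying (G1) to $\mu$ and to product measures gives

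$$s(\mu)+\frac\omega2u(\mu)\ge\max\Psi_\omega .$$

The entropy $s(\mu)$ is at most the entropy of the colour of one vertex. So by Lemma 10, as $d\to\infty$,

$$\Psi_\omega(m(\mu))\ge\max\Psi_\omega-o(1),\qquad u(\mu)=|m(\mu)|^2+o(1),$$

uniformly in $\omega$ and $\mu$. By compactness, for large $d$ the numbers $|m(\mu)|^2$ and $u(\mu)$ are either both at most $0.35$ or both at least $0.43$. Only the first alternative occurs at $\omega_c-1$, and only the second at $\omega_c+1$.

By (G2) and convexity, $0.4$ is a subgradient of $F$ at some $\beta_0$ with $|2d\beta_0-\omega_c|\le1$. So some translation invariant Gibbs measure at $\beta_0$ has $u=0.4$. By (G3), both alternatives occur among its ergodic components. $\square$

This completes the proof of Theorem 1.
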